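# On root $n$ estimation of almost every central subspace: the threshold $p=2K$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the $K$-dimensional central subspace of a regression on $p$ predictors can be estimated without linearity, constant variance, coverage or smoothness conditions. The unknown predictor density is assumed only to be bounded, to vanish outside an open convex set, and to be locally bounded away from zero on that set. For $p\ge3$ and $1\le K<p$, we prove that a single estimator can be root $n$ consistent for every such density, almost every subspace, and every regression with that central subspace, if and only if $p\ge2K$. In that range a pairwise kernel estimator attains the rate without knowing $K$, outside a null set of subspaces determined by the density alone. It is asymptotically normal when $p>2K$. For $p<2K$, every estimator fails at almost every subspace, for some density and some binary regression depending on the subspace. The loss is at least a power of $n$ if $p\le2K-2$, and at least a power of $\log n$ if $p=2K-1$.

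*AMS 2000 subject classification:* 62H12; 62G20; 44A12

*Keywords:* Asymptotic normality; Dimension reduction; Kernel estimation; Linearity condition; Lower bounds; Projections of measures

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that carry all its information about a real response $Y$. One seeks subspaces $S$, with orthogonal projection $P_S$, such that

$$Y\perp\!\!\!\perp X\mid P_SX. \tag{1.1}$$

If there is a smallest one, it is called the central subspace $S_{Y|X}$ [2]. We denote its dimension by $K$.

Sliced inverse regression [10] and sliced average variance estimation (SAVE) [3] approach this subspace through the moments of $X$ given $Y$. Li and Zhu [11] showed that, for a continuous response, the slicing estimator of the SAVE matrix needs a bias correction to be root $n$ consistent. Zhu and Zhu [22] proved root $n$ normality for a kernel estimator, and added a Bayes information criterion (BIC) for the dimension.

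Three kinds of assumption stand between these results and $S_{Y|X}$. The inverse regression functions must be smooth. The range of the matrix must cover the whole central subspace. Finally, the standardized predictor $Z$ must satisfy the linearity and constant variance conditions

$$E(Z\mid PZ)=PZ,\qquad \operatorname{Cov}(Z\mid PZ)=I_p-P,\qquad P=P_{S_{Y|Z}}. \tag{1.2}$$

Root $n$ methods that avoid (1.2) rely on smoothness instead. Xia [21] obtained the root $n$ rate for $K\le3$ when the predictor density has two derivatives and the conditional density has four. The semiparametric estimators of Ma and Zhu [12,13] require smooth nuisance functions. Fukumizu, Bach and Jordan [5] proved consistency under weaker conditions, without a rate for the subspace.

Condition (1.2) involves only the predictor distribution and the subspace. Once it holds, it holds for all regressions with that central subspace. Its usual justification is that it is approximately true for most subspaces when $p$ is large [6,9]. At a fixed $p$, however, an approximation leaves a bias that does not decrease with $n$.

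This raises the following question. Is there a condition of the same kind that holds *exactly* for almost every subspace, and gives root $n$ estimation of the whole central subspace for every regression? We consider bounded densities that are locally bounded away from zero on a convex support, and $p\ge3$. The answer is yes when $p\ge2K$. When $p<2K$, there is no such condition, whatever estimator is used.

The positive part has a geometric explanation. Almost every $K$-dimensional projection of a bounded density has $(p-K)/2$ square integrable derivatives, and our estimator needs $K/2$. The smoothing of typical projections is a classical fact of harmonic analysis; see Falconer [4] and Peres and Schlag [14].

The negative part does not follow by reversing this count. A rough regression function creates bias, but its roughness also reveals the subspace. The first case of failure, $p=2K-1$, is critical, and we settle it by superposing perturbations of many different shapes.

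Several tools are borrowed. Pairwise kernel differences appear in [1], Fourier test functions in [23], and the passage from coarse to fine bandwidths in [7]. Correlating a perturbation of the design with one of the regression is the idea behind the lower bounds of Robins et al. [17]. Slow rates in the absence of smoothness go back to Ritov and Bickel [16]; see also Shah and Peters [20].

Section 2 defines the estimator and gives its limit theory, and Section 3 removes the need to know $K$. Section 4 contains the lower bounds and the resulting threshold. All proofs are in the appendix.

## 2. Asymptotic behavior of a pairwise kernel estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Write $\rho$ for the density of $X$, and $S_0=S_{Y|X}$. Let $\mathcal G_k$ be the set of $k$-dimensional subspaces of $\mathbb R^p$. "Almost every" refers to its rotation invariant probability measure. We use $|\cdot|$ for Euclidean and Frobenius norms, and put $d(S,S')=|P_S-P_{S'}|$.

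Set $a_t(x)=\exp(-|x|^2/2+it^Tx)$. Let $\mathcal H$ be the space of complex functions of $(t,t',z)\in\mathbb R^{2p+1}$ that are square integrable under the standard normal law. We regard it as a real Hilbert space with norm $\|\cdot\|$. For $S\in\mathcal G_k$ with orthonormal basis matrix $B$, define $\hat T_h(S)\in\mathcal H$ by

$$\hat T_h(S)=\frac1{n(n-1)}\sum_{j\ne l}W_h\big(B^T(X_j-X_l)\big)\,a_t(X_j)a_{t'}(X_l)\big(e^{izY_j}-e^{izY_l}\big). \tag{2.1}$$

Here $W_h$ is the radial kernel specified in Section A.1. The statistic compares the responses of observations with nearly equal projections.

For $0\le k<p$, put

$$h_n=\max\{n^{-1/(p-k)},n^{-2/p}\},\qquad \mathcal B_n=\{2^jh_n:j=0,1,\dots\}\cap(0,1],$$

$$Q_k(S)=\sum_{h\in\mathcal B_n}h^{-(p-k)}\|\hat T_h(S)\|^2. \tag{2.2}$$

The estimator $\hat S_k$ is a measurable minimizer of $Q_k$ over $\mathcal G_k$.

In place of (1.2), we ask that $S_0$ be *regular for* $\rho$. Roughly, this means that weighted projections of $\rho$ onto $S_0$ have $(p-K)/2$ square integrable derivatives. The precise definition, (A.1), involves only $\rho$ and the subspace. By Lemma A.1, almost every subspace is regular.

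**Theorem 1.** *Assume conditions (1) and (2) of Section A.1, which restrict only $\rho$ and the kernel. If $1\le K\le p-2$ and $S_0$ is regular for $\rho$, then*

$$d(\hat S_K,S_0)=O_p\big(n^{-1/2}+n^{-(p-K)/p}\big).$$

*In particular, the rate is $n^{-1/2}$ if also $p\ge2K$.*

To describe the limit distribution, let $B_0$ and $B_1$ be orthonormal basis matrices of $S_0$ and $S_0^\perp$. Put

$$\ell_z(x)=E(e^{izY}\mid X=x),\qquad m_t(x)=\int_{S_0^\perp}(a_t\rho)(x+v)\,dv,$$

$$\Psi(x,y)=\{e^{izy}-\ell_z(x)\}\{a_t(x)m_{t'}(x)-a_{t'}(x)m_t(x)\}\in\mathcal H.$$

Let $J:\mathbb R^{(p-K)\times K}\to\mathcal H$ be the linear map of Lemma A.3, and $J^*$ its adjoint. That lemma proves that $J$ is injective, which is why no coverage condition is needed.

**Theorem 2.** *Under the conditions of Theorem 1, suppose that $p>2K$. With $\Gamma_j=-(J^*J)^{-1}J^*\Psi(X_j,Y_j)$,*

$$\sqrt n\,(P_{\hat S_K}-P_{S_0})=\frac1{\sqrt n}\sum_{j=1}^n\big(B_1\Gamma_jB_0^T+B_0\Gamma_j^TB_1^T\big)+o_p(1).$$

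*The summands are bounded and centered. Hence the left side has a centered, possibly degenerate, normal limit.*

**Remark 2.1.** The admissible bandwidths in [22] depend on an unknown order of smoothness. Here that order is supplied by the geometry, and the bandwidths depend only on $n$, $p$ and $k$. The response may be discrete and need have no moments. The theorems concern a fixed distribution as $n\to\infty$. We make no claim about the cost of minimizing the nonconvex criterion (2.2).

## 3. Determination of the dimension of $S_{Y|X}$

Following [19,22], we charge $\log n$ for each dimension. Set $Q_p=0$, and let $\hat K$ minimize

$$\operatorname{BIC}(k)=\min_{S\in\mathcal G_k}Q_k(S)+k\log n,\qquad 0\le k\le p.$$

**Theorem 3.** *Under conditions (1) and (2), if $S_0$ is regular for $\rho$, then $P(\hat K=K)\to1$. Consequently, Theorems 1 and 2 hold, under their respective conditions, with $\hat S_{\hat K}$ in place of $\hat S_K$.*

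## 4. Lower bounds and an illustration

### 4.1. The threshold

**Theorem 4.** *Let $K<p<2K$, and let either*

*(a) $r_n=n^{-\gamma}$ with $\gamma>(p-K)/(p-1)$, or*

*(b) $r_n=n^{-1/2}(\log n)^\gamma$ with $\gamma<1/4$.*

*For every sequence of estimators $\tilde S_n$, which may use $K$, there is a density $\rho$ on $(-1,1)^p$, bounded away from zero and infinity, with the following property. For almost every $S\in\mathcal G_K$, there is a regression with $Y\in\{-1,1\}$ and $S_{Y|X}=S$ under which $d(\tilde S_n,S)/r_n\to\infty$ in probability along a subsequence.*

Part (a) gives a polynomial loss for $p\le2K-2$. Part (b) covers the critical case $p=2K-1$. One density serves for almost all subspaces, while the regression depends on the subspace.

The inequalities $p\ge3$ and $p\ge2K$ imply $K\le p-2$. Thus Theorems 1, 3 and 4, with Lemma A.1, give our main conclusion.

**Corollary 1.** *Let $p\ge3$ and $1\le K<p$. The following statements are equivalent.*

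*(i) There is an estimator $\tilde S_n$ such that, for every $\rho$ satisfying condition (1), for almost every $S\in\mathcal G_K$, and for every regression with $S_{Y|X}=S$, we have $d(\tilde S_n,S)=O_p(n^{-1/2})$.*

*(ii) $p\ge2K$.*

The exceptional set cannot be removed, however large $p$ is.

**Proposition 1.** *Let $1\le K<p$ and $r_n\to0$. For every sequence $\tilde S_n$, there is a binary regression of structural dimension $K$, satisfying condition (1), for which $d(\tilde S_n,S_{Y|X})$ is not $O_p(r_n)$.*

### 4.2. An illustration: ten predictors

The simulated models of [22] have $p=10$, $K\le2$ and normal predictors. For such predictors every subspace is regular, so Theorem 2 applies to all four models. With any other density satisfying condition (1), it applies at almost every subspace. Table 1 shows the effect of increasing $K$.

**Table 1.** Exponents of $1/n$ for $p=10$, in the sense of Corollary 1(i)

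| $K$ | Attained by $\hat S_{\hat K}$ | Upper limit from Theorem 4 |
|---|---|---|
| 1 to 5 | 1/2 | not applicable |
| 6 | 2/5 | 4/9 |
| 7 | 3/10 | 1/3 |
| 8 | 1/5 | 2/9 |
| 9 | not established | 1/9 |

The threshold is exact, but we do not determine the optimal rate below it. For $K+2\le p<2K$, the best exponent lies between $(p-K)/p$ and $(p-K)/(p-1)$. We prove no rate of convergence for $K=p-1$. In particular, the case $(p,K)=(2,1)$ remains open.

## A. Appendix

### A.1. Assumptions

(1) The density $\rho$ is bounded and vanishes outside an open convex set $D$. It is bounded away from zero on each compact subset of $D$.

(2) The kernel on $\mathbb R^k$ is $W_h(u)=h^{-k}W(u/h)$, where
$$W(u)=(2\pi)^{-k}\int\kappa(|\omega|)e^{i\omega^Tu}\,d\omega.$$
Here $\kappa:[0,\infty)\to[0,1]$ is infinitely differentiable, equals one on $[0,1/2]$, and vanishes on $[1,\infty)$. For $k=0$, $W_h=1$.

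Put $\varphi(\xi,z)=E\{a_\xi(X)e^{izY}\}$. Let $F(\xi)$ and $F^0(\xi)$ be the functions $\varphi(t+\xi,z)$ and $\varphi(t+\xi,0)$ of $(t,z)$, normed in $L^2$ of the standard normal law. For integers $M\ge1$, define

$$\Omega_M(\xi)=\max_{\pm}\ \max_{|\alpha|\le M}\ \sup_{|y|\le M}\|\partial^\alpha F(\pm\xi+y)\|.$$

Define $\Omega_M^0$ in the same way from $F^0$, and put $g_M=\Omega_M\Omega_M^0$. We call $S\in\mathcal G_k$ *regular for* $\rho$ if

$$\int_S|\xi|^{p-k}\,\Omega_M^0(\xi)^2\,d\xi<\infty\qquad\text{for every }M. \tag{A.1}$$

The subspaces $\{0\}$ and $\mathbb R^p$ count as regular.

**Remark A.1.** Statement (1.1) holds if and only if every $\ell_z$ is almost everywhere on $D$ a function of $P_Sx$. By convexity, this means that its distributional derivatives along $S^\perp$ vanish on $D$. Hence the central subspace exists, and

$$S_0^\perp=\{v:\partial_v\ell_z=0\text{ on }D\text{ for all }z\}. \tag{A.2}$$

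By continuity in $z$, almost all $z$ suffice.

### A.2. Lemmas

Conditions (1) and (2) are assumed in Lemmas A.1–A.4. For subspaces of dimension $k<p$, write $s=(p-k)/2$. Let $T_h=E\hat T_h$ and $e_h=\hat T_h-T_h$. By condition (2),

$$T_h(S)=(2\pi)^{-k}\int_S\kappa(h|\xi|)G(\xi)\,d\xi, \tag{A.3}$$

where

$$G(\xi)=\varphi(t+\xi,z)\varphi(t'-\xi,0)-\varphi(t+\xi,0)\varphi(t'-\xi,z).$$

We use (A.3) also for $h=0$. The product rule gives

$$\|\partial^\alpha G(\xi+y)\|\le C_Mg_M(\xi)\qquad(|\alpha|\le M,\ |y|\le M). \tag{A.4}$$

Near a subspace with basis $B_0$ and complementary basis $B_1$, we use the chart

$$B(\Delta)=(B_0+B_1\Delta)(I+\Delta^T\Delta)^{-1/2}.$$

We write $T_h(\Delta)$, and so on, for the value at the span of $B(\Delta)$.

**Lemma A.1.** *The quantity $\sup_S\int_{S\cap\{|\xi|\ge R\}}g_M$ is finite and tends to zero as $R\to\infty$. Almost every $S\in\mathcal G_k$ is regular, and each regular $S$ satisfies*
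$$\int_S(1+|\xi|)^sg_M(\xi)\,d\xi<\infty.$$
*If $\rho$ has bounded derivatives on $\mathbb R^p$ up to order $\lceil s\rceil$, then every $S\in\mathcal G_k$ is regular.*

**Lemma A.2.** *As $h\to0$, $T_h\to T_0$ uniformly on $\mathcal G_k$. The limit is continuous, and $T_0(S)=0$ if and only if $S\supset S_0$.*

**Lemma A.3.** *Let $S_0$ be regular, with $k=K<p$.*

*(a) We have $\|T_h(S_0)\|=o(h^s)$ as $h\to0$, and $\sum_{h\in\mathcal B_n}h^{-s}\|T_h(S_0)\|\le C$.*

*(b) Let $1\le K\le p-2$, and center the chart at $S_0$. Then $\|T_h(\Delta)-T_h(0)\|\le C_M|\Delta|$ for $|\Delta|\le Mh$ and $h\le1$. There is an injective linear map $J$ such that, for every $M$,*

$$\sup_{0<|\Delta|\le Mh}\frac{\|T_h(\Delta)-T_h(0)-J\Delta\|}{|\Delta|}\to0\qquad(h\to0).$$

**Lemma A.4.** *(a) Uniformly in the center of the chart and in $h\le1$,*

$$E\sup_{|\Delta|\le Mh}\|e_h(\Delta)\|^2\le C_M(n^{-1}+n^{-2}h^{-k}).$$

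*(b) Suppose that the center is $S_0$, $h\to0$ and $nh^K\to\infty$. With $Z_n=n^{-1/2}\sum_j\Psi(X_j,Y_j)$,*

$$\sup_{|\Delta|\le Mh}\|\sqrt n\,e_h(\Delta)-Z_n\|=o_p(1).$$

For the lower bounds, take $D=(-1,1)^p$ and $m=p-K$. For $A\in\mathbb R^{K\times m}$, put $U_A=(I_K,A)$, and let $S_A$ be its row space. These subspaces form a chart of $\mathcal G_K$ of full measure. Let $\mu$ be the standard normal law of $A$, and put $\theta_*(u)=\frac12e^{-4|u|^2}$ for $u\in\mathbb R^K$.

Let $\mathcal X$ consist of the pairs of measurable functions $\psi(x)$ and $\theta(A,u)$ with

$$|\psi|\le1,\qquad|\theta(A,u)-\theta_*(u)|\le1/8.$$

Give $\mathcal X$ the $L^1$ metric, using Lebesgue measure on $D$ for $\psi$ and the standard normal law of $(A,u)$ for $\theta$. This space is complete.

Under $P_{\psi,\theta,A}$, the density of $X$ is proportional to $e^\psi$ on $D$, the response takes values in $\{-1,1\}$, and $E(Y\mid X)=\theta(A,U_AX)$. Note that $U_AD\supset(-1,1)^K$. Moreover, $\theta>1/3$ for $|u|\le0.1$, and $\theta<1/4$ for $|u|\ge0.7$. Thus $\theta(A,\cdot)$ is not constant along any direction, and the central subspace is exactly $S_A$.

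For given estimators $\tilde S_n$, define

$$\Pi_{n,M}(\psi,\theta)=\int P_{\psi,\theta,A}\{d(\tilde S_n,S_A)\le Mr_n\}\,\mu(dA).$$

**Lemma A.5.** *Let $p$, $K$ and $r_n$ be as in Theorem 4. Suppose that $\theta$ is infinitely differentiable, $|\psi|\le1-\varepsilon$ and $|\theta-\theta_*|\le1/8-\varepsilon$, where $\varepsilon>0$. For every integer $M\ge1$, there are $n\ge M$ and $(\psi',\theta')\in\mathcal X$, uniformly within $\varepsilon$ of $(\psi,\theta)$, such that $\Pi_{n,M}(\psi',\theta')<2^{-M}$.*

### A.3. Proofs of the theorems

We first record two consequences of Lemma A.4(a). For $h\ge h_n$, both $n^{-1/2}$ and $n^{-1}h^{-k/2}$ are at most $h_n^s$. Hence

$$E\sup_{|\Delta|\le Mh}\|e_h(\Delta)\|^2\le C_Mh_n^{2s}\qquad(h\in\mathcal B_n). \tag{A.5}$$

Also, $O(h^{-k(p-k)})$ chart balls of radius $h$ cover $\mathcal G_k$. Therefore

$$\sup_{S\in\mathcal G_k}\|e_h(S)\|=o_p(1)\quad\text{for any deterministic sequence }h\in[(\log n)^{-2},1]. \tag{A.6}$$

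**Proof of Theorem 1.** Here $s\ge1$. Write $\hat S=\hat S_K$.

*Step 1: The minimum is bounded.* By (A.5) and Lemma A.3(a), $EQ_K(S_0)\le C$. Thus $Q_K(\hat S)=O_p(1)$.

*Step 2: Consistency.* Fix a small $\epsilon>0$, and choose $h\in\mathcal B_n\cap[\epsilon,2\epsilon)$. By (A.6),

$$\|T_0(\hat S)\|\le(2\epsilon)^sQ_K(\hat S)^{1/2}+\sup_S\|T_h(S)-T_0(S)\|+o_p(1).$$

Letting $\epsilon\to0$ shows that $T_0(\hat S)=o_p(1)$. Lemma A.2 and compactness give $\hat S\to S_0$ in probability. Let $\hat\Delta$ be the coordinate of $\hat S$ in the chart at $S_0$.

*Step 3: Localization.* Choose $c>0$ with $\|J\Delta\|\ge2c|\Delta|$. Fix $\epsilon>0$. Take $q$ with $P\{Q_K(\hat S)>q^2\}\le\epsilon$ for all large $n$, and take $M>(q+2)/c$. By Lemma A.3, there is $h_*\in(0,1]$ such that

$$\|T_h(\Delta)\|\ge c|\Delta|-h\qquad(h\le h_*,\ |\Delta|\le2Mh).$$

By (A.5) and Markov's inequality, there is an integer $j_0$ such that, with probability at least $1-\epsilon$,

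$$\sup_{|\Delta|\le2Mh}\|e_h(\Delta)\|\le h^s\le h\quad\text{for all }h\in\mathcal B_n\text{ with }h\ge2^{j_0}h_n.$$

Indeed, the failure probabilities sum to at most $C_M\sum_{j\ge j_0}4^{-js}$. By Step 2, $|\hat\Delta|\le Mh_*$ with probability tending to one.

Suppose that these events hold, that $Q_K(\hat S)\le q^2$, and that $|\hat\Delta|\ge2^{j_0}Mh_n$. Choose $h\in\mathcal B_n$ with $Mh\le|\hat\Delta|<2Mh$. Then

$$qh\ge qh^s\ge\|\hat T_h(\hat\Delta)\|\ge(cM-2)h,$$

which is impossible. Hence $|\hat\Delta|=O_p(h_n)$.

*Step 4: The rate.* On the event $|\hat\Delta|\le M'h_n$, Lemma A.3(b) gives, for large $n$,

$$c|\hat\Delta|\le\|\hat T_{h_n}(\hat\Delta)\|+\|T_{h_n}(0)\|+\sup_{|\Delta|\le M'h_n}\|e_{h_n}(\Delta)\|.$$

All three terms are $O_p(h_n^s)$. Since $h_n^s=\max\{n^{-1/2},n^{-(p-K)/p}\}$, the theorem follows. □

**Proof of Theorem 2.** Now $h_n^s=n^{-1/2}\le h_n$ and $nh_n^K\to\infty$. For $|\Lambda|\le M$ and $h=2^jh_n$, write

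$$h^{-s}\hat T_h(\Lambda/\sqrt n)=\beta_j+2^{-js}V_j(\Lambda),\qquad\beta_j=h^{-s}T_h(0).$$

By Lemma A.3 and (A.5), $\|\beta_j\|$ and $E\sup_\Lambda\|V_j(\Lambda)\|^2$ are bounded uniformly in $j$ and $n$. For each fixed $j$, Lemmas A.3 and A.4(b) give $\beta_j\to0$ and $V_j(\Lambda)=Z_n+J\Lambda+o_p(1)$, uniformly in $\Lambda$. Summing with the geometric weights, we obtain, uniformly for $|\Lambda|\le M$,

$$Q_K(\Lambda/\sqrt n)=\sum_j\|\beta_j\|^2+(1-4^{-s})^{-1}\|Z_n+J\Lambda\|^2+o_p(1).$$

Both $\sqrt n\hat\Delta$ and $\Lambda_n=-(J^*J)^{-1}J^*Z_n$ are $O_p(1)$. Comparing the criterion at these two points gives $\|J(\sqrt n\hat\Delta-\Lambda_n)\|^2=o_p(1)$. It remains to use

$$B(\Delta)B(\Delta)^T=P_{S_0}+B_1\Delta B_0^T+B_0\Delta^TB_1^T+O(|\Delta|^2).\qquad\square$$

**Proof of Theorem 3.** Step 1 above is valid for every $K<p$, and $Q_p=0$. Thus $\operatorname{BIC}(K)=K\log n+O_p(1)$. For $k>K$, we have $\operatorname{BIC}(k)\ge(K+1)\log n$.

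For $k<K$, Lemma A.2 gives $\inf_{\mathcal G_k}\|T_0\|>0$. Keep only the term of $Q_k$ with $(\log n)^{-2}\le h<2(\log n)^{-2}$. By (A.6), $\min Q_k\ge c(\log n)^2$ with probability tending to one. Hence $K$ minimizes the criterion with probability tending to one. □

**Proof of Theorem 4.** Each $\Pi_{n,M}$ is continuous on $\mathcal X$. Indeed, a convergent sequence in $\mathcal X$ has a subsequence along which $P_{\psi,\theta,A}$ converges in total variation for almost every $A$. Therefore the sets

$$\mathcal O_M=\bigcup_{n\ge M}\{\Pi_{n,M}<2^{-M}\}$$

are open.

Any element of $\mathcal X$ can be approximated by pairs as in Lemma A.5: shrink it toward $(0,\theta_*)$ and mollify. Since $\varepsilon$ can then be taken arbitrarily small, each $\mathcal O_M$ is dense.

By Baire's theorem, some $(\psi,\theta)$ belongs to every $\mathcal O_M$. Choose corresponding indices $n_M\ge M$. Then $\sum_M\Pi_{n_M,M}(\psi,\theta)<\infty$. Hence, for almost every $A$,

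$$P_{\psi,\theta,A}\{d(\tilde S_{n_M},S_A)\le Mr_{n_M}\}\to0.$$

The density proportional to $e^\psi$ has the required property. □

**Proof of Proposition 1.** Use the complete space of triples $(A,\psi,\theta)$, with the same bounds as in $\mathcal X$ but with $\theta$ a function of $u$ alone. The law of $(X,Y)$ is continuous in total variation on this space. Thus the triples satisfying

$$P\{d(\tilde S_n,S_A)>Mr_n\}>1/3\quad\text{for some }n\ge M$$

form an open set. By Baire's theorem, it suffices to show that this set is dense.

Take a triple for which $\theta$ is smooth and the bounds hold with a positive margin. Let $|A'-A|=\tau>0$ be small, and put $c(x)=\theta(U_Ax)-\theta(U_{A'}x)=O(\tau)$. With $\varsigma(u)=\operatorname{sign}\sin(\omega u_1)$, define a nearby triple $(A',\psi',\theta')$ by

$$e^{\psi'(x)}=e^{\psi(x)}\{1+\tau^{-1/2}c(x)\varsigma(U_{A'}x)\},\qquad\theta'=\theta+\tau^{1/2}\varsigma.$$

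As $\omega\to\infty$, $\varsigma$ tends weakly to zero, while $\varsigma^2=1$ almost everywhere. The joint density of the new triple therefore converges weak-$*$ in $L^\infty$ to that of the original one. The same holds for their $n$-fold products.

Choose $n\ge M$ with $2Mr_n<d(S_A,S_{A'})$. Under the original law, one of the disjoint events $\{d(\tilde S_n,S_A)\le Mr_n\}$ and $\{d(\tilde S_n,S_{A'})\le Mr_n\}$ has probability at most $1/2$. So either the original triple, or the new one with $\omega$ large, belongs to the open set. □

### A.4. Proofs of the lemmas

**Proof of Lemma A.1.** The function $\partial^\alpha\varphi(\cdot,z)$ is the Fourier transform of $(ix)^\alpha a_0\ell_z\rho$, whose $L^2$ norm is bounded uniformly in $z$. Thus all derivatives of $F$ and $F^0$ are square integrable on $\mathbb R^p$. The Sobolev embedding on balls, followed by Fubini's theorem, gives $\Omega_M,\Omega_M^0\in L^2(\mathbb R^p)$.

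For $|y|\le1$, we have $\Omega_M(\xi)\le\Omega_{M+1}(\xi+y)$. Averaging over the unit ball of $S^\perp$ yields

$$\int_{S\cap\{|\xi|\ge R\}}\Omega_M^2\le C\int_{\{|\xi|\ge R\}}\Omega_{M+1}^2. \tag{A.7}$$

The same inequality holds for $\Omega_M^0$. The first assertion follows by Cauchy–Schwarz.

For $k\ge1$, rotation invariance and polar coordinates give

$$\int_{\mathcal G_k}\int_S|\xi|^{p-k}\Omega_M^0(\xi)^2\,d\xi\,dS=C\int_{\mathbb R^p}\Omega_M^0(\xi)^2\,d\xi<\infty.$$

Hence almost every $S$ is regular. The weighted integrability of $g_M$ follows from (A.1), (A.7) and Cauchy–Schwarz.

Under the last hypothesis, each $x^\alpha a_0\rho$ belongs to the Sobolev space $H^s(\mathbb R^p)$. The first argument then gives $(1+|\xi|)^s\Omega_M^0\in L^2(\mathbb R^p)$. The weighted version of (A.7) proves (A.1) for every $S$. □

**Proof of Lemma A.2.** Uniform convergence follows from (A.3), (A.4) and Lemma A.1. Each $T_h$ with $h>0$ is continuous, so $T_0$ is continuous.

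The kernels $W_h$ form an approximate identity, and translations are continuous in $L^2$. Taking the limit in the expectation of (2.1) therefore gives

$$T_0(S)=\int_{\mathbb R^p}\int_{S^\perp}a_t(x)a_{t'}(x+v)\{\ell_z(x)-\ell_z(x+v)\}\rho(x)\rho(x+v)\,dv\,dx.$$

For fixed $z$, this is the Fourier transform of an integrable function of $(x,v)$, evaluated at $(t+t',P_{S^\perp}t')$. Thus $T_0(S)=0$ if and only if, for almost every $z$, we have $\ell_z(x)=\ell_z(x+v)$ for almost all $(x,v)$ with $x,x+v\in D$. By Remark A.1, this is equivalent to $S\supset S_0$. □

**Proof of Lemma A.3.** Since $T_0(S_0)=0$,

$$\|T_h(S_0)\|\le C\int_{S_0\cap\{|\xi|\ge1/(2h)\}}g_1.$$

The sum of $h^{-s}$ over the bandwidths $h\ge1/(2|\xi|)$ in $\mathcal B_n$ is at most $C|\xi|^s$. Part (a) now follows from Lemma A.1.

For part (b), write

$$T_h(\Delta)=(2\pi)^{-K}\int_{\mathbb R^K}\kappa(h|\omega|)G(B(\Delta)\omega)\,d\omega.$$

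If $|\Delta|\le Mh$ and $|\omega|\le1/h$, then $|B(\Delta)\omega-B_0\omega|\le M'$ for an integer $M'\ge2$ depending only on $M$. By (A.4), the derivatives of $T_h$ of order $j=1,2$ are bounded there by

$$C\int_{|\omega|\le1/h}(1+|\omega|)^jg_{M'}(B_0\omega)\,d\omega.$$

Since $s\ge1$, this is $O(1)$ for $j=1$. By dominated convergence, it is $o(1/h)$ for $j=2$. Also, the derivative at zero converges to

$$J\Delta=(2\pi)^{-K}\int\sum_{l=1}^p(B_1\Delta\omega)_l\,\partial_lG(B_0\omega)\,d\omega.$$

This proves the two estimates. It remains to prove injectivity.

Use coordinates $u=B_0^Tx$ and $v=B_1^Tx$, so that $\ell_z$ is a function of $u$ on $D_0=B_0^TD$. For $a$ equal to a polynomial times $a_t$, put

$$f_a(u)=\int a(u,v)\rho(u,v)\,dv.$$

This function is bounded. By the Sobolev embedding in $t$, its Fourier transform and any fixed number of its $t$-derivatives are bounded by $C\Omega_M^0(B_0\omega)$ for some $M$, locally uniformly in $t$. Regularity therefore shows that $f_a\in H^1(\mathbb R^K)$, with smooth dependence on $t$.

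Put $a=a_t$ and $b=a_{t'}$. Differentiating the expectation of (2.1) at zero in the direction $\Delta$ gives

$$\sum_{r,l}\Delta_{rl}\iint\partial_lW_h(u-u')(v_r-v_r')\{\ell_z(u)-\ell_z(u')\}(a\rho)(x)(b\rho)(x')\,dx\,dx'.$$

The function $\partial_lW_h$ is odd, and $\partial_lW_h*f\to\partial_lf$ in $L^2$ for $f\in H^1$. Hence

$$J\Delta=\sum_{r,l}\Delta_{rl}\int\ell_z\,\partial_l\big(f_{av_r}f_b-f_af_{bv_r}\big)\,du. \tag{A.8}$$

Suppose that $J\Delta=0$. For almost every $z$, (A.8) then vanishes for all $t$ and $t'$. Take $t'=0$. Differentiate in the $q$th coordinate of $B_1^Tt$ at $B_1^Tt=0$. With $\tau=B_0^Tt$, we obtain

$$\sum_{r,l}\Delta_{rl}\int\ell_z\,\partial_l(g\,\Sigma_{qr})\,du=0\qquad\text{for }g(u)=e^{i\tau^Tu}, \tag{A.9}$$

where

$$\Sigma(u)=\tfrac12\iint(v-v')(v-v')^T(a_0\rho)(u,v)(a_0\rho)(u,v')\,dv\,dv'.$$

The entries $\Sigma_{qr}=f_{a_0v_qv_r}f_{a_0}-f_{a_0v_q}f_{a_0v_r}$ belong to $W^{1,1}\cap L^\infty$. Fourier inversion extends (A.9) to $g\in C_c^\infty$. Mollification extends it further to compactly supported $g\in W^{1,1}\cap L^\infty$.

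By condition (1), $\Sigma$ is uniformly positive definite, almost everywhere, in a neighborhood of each point of $D_0$. Thus $\Sigma^{-1}$ is locally in $W^{1,1}\cap L^\infty$ on $D_0$. Take $g=g_0(\Sigma^{-1})_{r'q}$ with $g_0\in C_c^\infty(D_0)$, and sum (A.9) over $q$. This yields

$$\sum_l\Delta_{r'l}\int\ell_z\,\partial_lg_0\,du=0.$$

So $\ell_z$ has zero derivative along each row of $\Delta$, viewed as a direction in $S_0$. By (A.2), these directions also belong to $S_0^\perp$. Hence $\Delta=0$. □

**Proof of Lemma A.4.** Put $\Delta=h\Lambda$, where $|\Lambda|\le M$, and write $B=B(h\Lambda)$. The function $W$ and its derivatives decrease rapidly. Hence each $\Lambda$-derivative of the summand in (2.1), at predictors $x$ and $x'$, has norm at most

$$Ce^{-(|x|^2+|x'|^2)/4}\,h^{-k}\{1+|B^T(x-x')|/h\}^{-k-1}.$$

Since $\rho$ is bounded, its conditional expectation given either observation is bounded, and its second moment is $O(h^{-k})$.

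Apply the Hoeffding decomposition. The linear part and its derivatives have mean squared norm $O(n^{-1})$. The degenerate part and its derivatives have mean squared norm $O(n^{-2}h^{-k})$. The Sobolev embedding in $\Lambda$ proves (a).

In (b), the degenerate part is uniformly $o_p(n^{-1/2})$. The linear part, multiplied by $\sqrt n$, has Lipschitz constant $O_p(1)$ in $\Lambda$. It is therefore enough to fix $\Lambda$ and show that the sum of the two conditional expectations converges in mean square to $\Psi$.

These conditional expectations are built from the integrals

$$I(x)=\int W_h\big(B^T(x-x')\big)f(x')\,dx'=\iint W(y)f(x-hBy+B_\perp v)\,dv\,dy.$$

Here $f=a_t\rho$ or $f=a_t\ell_z\rho$, or the same with $t'$, and $B_\perp\to B_1$ is an orthonormal complement of $B$. We have $\|a_0f(\cdot+w)\|_2\le Ce^{-|w|^2/4}$. Continuity of translations and dominated convergence give

$$a_0I\to a_0\int_{S_0^\perp}f(\cdot+v)\,dv\qquad\text{in }L^2(\mathbb R^p),$$

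with norms bounded uniformly in $(t,t',z)$. On $D$, the limiting integral is $m_t$ for the first choice of $f$ and $\ell_zm_t$ for the second. Substitution gives $\Psi$, which has mean zero. □

**Proof of Lemma A.5.** We tilt the subspace and conceal the tilt by correlating random perturbations of $\psi$ and $\theta$. The law of the perturbation of $\psi$ must not depend on the subspace.

Fix $R\ge1$ and $A_0$ with $|A_0|\le R$. Constants below depend only on $p$, $\theta$, $\varepsilon$ and $R$. Let $E_1$ be the matrix whose only nonzero entry is a one in position $(1,1)$. For $0\le\tau\le\delta\le1$, put

$$A_\tau=A_0+\tau E_1,\qquad U_\tau=U_{A_\tau},\qquad\theta_\tau(x)=\theta(A_\tau,U_\tau x).$$

Let $c_\tau=\chi(\theta_0-\theta_\tau)$, where $\chi\in C_c^\infty(\mathbb R^p)$ is fixed and equals one on $\bar D$. Its Fourier transform satisfies

$$|\hat c_\tau(\xi)|\le C\delta(1+|\xi|)^{-3p-3}.$$

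*Step L1: Gaussian perturbations.* Note that $K\ge2$. Take an integer $L\ge1$ and numbers $\sigma\in(0,1]$ and $\lambda>0$. For $1\le j\le L$, put

$$b_j=2^{-j},\qquad w_j=(\lambda/b_j)^{1/(K-1)}.$$

Suppose that, for a sufficiently large constant $C_0$,

$$w_j\le b_j,\qquad\delta\le b_j,\qquad C_0\delta^2\le\sigma^4b_jw_j^m\qquad(1\le j\le L). \tag{A.10}$$

For $y$ in $\mathbb R^K$ or $\mathbb R^p$, write $\langle y\rangle_j^2=1+b_j^2y_1^2+w_j^2\sum_{l\ge2}y_l^2$. Let $q_j$ be the probability density on $\mathbb R^p$ proportional to $\langle\xi\rangle_j^{-2p-2}$. Let $\phi_j$ be the probability density on $\mathbb R^K$ proportional to $\exp(-\langle\omega\rangle_j^2/2)$. Its characteristic function is

$$R_j(u)=\exp\Big(-\frac{u_1^2}{2b_j^2}-\sum_{l\ge2}\frac{u_l^2}{2w_j^2}\Big).$$

We claim that there are jointly Gaussian centered fields $\eta_j$ on $\bar D$ and $\zeta_j$ on $\mathbb R^K$ with

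$$\begin{aligned}
E\,\eta_j(x)\eta_j(x')&=\sigma^2L^{-1}\hat q_j(x-x'),\\
E\,\zeta_j(u)\zeta_j(u')&=\sigma^2L^{-1}b_jR_j(u-u'),\\
E\,\eta_j(x)\zeta_j(u)&=L^{-1}c_\tau(x)R_j(U_\tau x-u).
\end{aligned}$$

We must check that this covariance is nonnegative definite. By Cauchy–Schwarz for the kernel $R_j$, it suffices to prove that

$$\int|\widehat{c_\tau\nu}(U_\tau^T\omega)|^2\phi_j(\omega)\,d\omega\le\sigma^4b_j\int|\hat\nu|^2q_j \tag{A.11}$$

for every finitely supported signed measure $\nu$ on $\bar D$.

The convolution formula and Cauchy–Schwarz bound the left side of (A.11) by

$$C\delta^2\int|\hat\nu(\xi)|^2\int(1+|\xi-U_\tau^T\omega|)^{-3p-3}\phi_j(\omega)\,d\omega\,d\xi.$$

Since $w_j\le b_j\le1$ and $U_\tau^T\omega=(\omega,A_\tau^T\omega)$, we have

$$\langle\xi\rangle_j\le C\langle\omega\rangle_j(1+|\xi-U_\tau^T\omega|),\qquad\langle\omega\rangle_j^{2p+2}\phi_j(\omega)\le Cb_jw_j^{K-1}.$$

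The inner integral is therefore at most $Cb_jw_j^{K-1}\langle\xi\rangle_j^{-2p-2}\le Cw_j^{-m}q_j(\xi)$. Now (A.10) implies (A.11).

Take these pairs independent over $j$, and set $\eta=\sum_j\eta_j$ and $\zeta=\sum_j\zeta_j$. Both fields have continuous versions and pointwise variances at most $\sigma^2$. Their joint law is measurable in $(A_0,\tau)$. The law of $\eta$ does not depend on $(A_0,\tau)$.

Choose a smooth function $\Theta$ with bounded derivatives, such that $|\Theta|\le\varepsilon$ and $\Theta(y)=y$ for $|y|\le\varepsilon/2$. The perturbed model has log density $\psi+\Theta(\eta)$, up to a constant, and regression function

$$\vartheta(x)=\theta_\tau(x)+\Theta\{\zeta(U_\tau x)\}.$$

*Step L2: The tilt is concealed.* To avoid the normalizing constant, draw $N=30n$ uniform points $X_i$ from $D$. Retain each with probability

$$\pi(X_i)=\exp\{\psi(X_i)+\Theta(\eta(X_i))-2\}\in[e^{-3},e^{-1}].$$

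Record $V_i=0$ for a rejected point, and the response $V_i=\pm1$ for a retained one. Uniformly in the parameters, at least $n$ points are retained with probability tending to one. The first $n$ retained points then form a sample from the perturbed model.

Given the points and the fields, the $V_i$ are independent, with probabilities

$$p_i(0)=1-\pi(X_i),\qquad p_i(\pm1)=\pi(X_i)\{1\pm\vartheta(X_i)\}/2.$$

These probabilities are bounded away from zero. Let $\mathbb P_\tau$ be the law of $(X_i,V_i)_{i\le N}$ after averaging over the fields.

We use Price's formula [15]. If a centered Gaussian vector $\xi_\tau$ has continuously differentiable covariance $C_\tau$, and $f$ is smooth with bounded derivatives, then

$$\frac d{d\tau}Ef(\xi_\tau)=\frac12\sum_{a,b}\dot C_{\tau,ab}\,E\,\partial_a\partial_bf(\xi_\tau).$$

Apply it, for fixed points, to the vector of values $\eta(X_i)$ and $\zeta(U_\tau X_i)$. Write $C^{\eta\zeta}(x,x')$ for the covariance of $\eta(x)$ and $\zeta(U_\tau x')$, and define $C^{\zeta\zeta}$ likewise. Since $\partial_1R_j(0)=0$,

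$$\dot C^{\zeta\zeta}(x,x)=0,\qquad\dot C^{\eta\zeta}(x,x)=\dot c_\tau(x)=-\dot\theta_\tau(x). \tag{A.12}$$

The tilt changes only the first coordinate of $U_\tau x$. Moreover, $|\partial_1R_j|\le Cb_j^{-1}R_j^{1/2}$ and $|c_\tau|\le C\delta\le Cb_j$. Hence

$$|\dot C^{\eta\zeta}(x,x')|+|\dot C^{\zeta\zeta}(x,x')|\le\frac CL\sum_jR_j^{1/2}\big(U_\tau(x-x')\big). \tag{A.13}$$

The vector $U_\tau(X_1-X_2)$ has a bounded density, and

$$\int R_j^{1/2}R_l^{1/2}\le C\min(b_j,b_l)\min(w_j,w_l)^{K-1}=C\lambda2^{-|j-l|}.$$

Thus the right side of (A.13), evaluated at $(X_1,X_2)$, has second moment at most $C\lambda/L$. This factor $1/L$ is the gain from using many shapes of the same volume.

Let $s_i^\eta$ and $s_i^\zeta$ be the derivatives of $\log p_i(V_i)$ in the two field values. By Price's formula and (A.12), the $\tau$-derivative of the mixed likelihood is the average over the fields of $\Xi\prod_ip_i(V_i)$, where

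$$\Xi=\sum_{i\ne l}\Big\{\dot C^{\eta\zeta}(X_i,X_l)s_i^\eta s_l^\zeta+\tfrac12\dot C^{\zeta\zeta}(X_i,X_l)s_i^\zeta s_l^\zeta\Big\}+\sum_id_i,$$

$$d_i=\frac{V_i\,\dot\theta_\tau(X_i)}{1+V_i\vartheta(X_i)}\Big[1-\Theta'\{\eta(X_i)\}\,\Theta'\{\zeta(U_\tau X_i)\}\Big].$$

Given the points and the fields, the triples $(s_i^\eta,s_i^\zeta,d_i)$ are independent, bounded and centered. Also, $d_i=0$ unless one of the two field values exceeds $\varepsilon/2$ in absolute value. Therefore

$$E\,\Xi^2\le Cn^2\lambda/L+Cn\,e^{-\varepsilon^2/(8\sigma^2)}.$$

Integrating $E|\Xi|$ over $\tau$ gives

$$\sup_{\tau\le\delta}\|\mathbb P_\tau-\mathbb P_0\|_{TV}\le C\delta\Big\{n\sqrt{\lambda/L}+\sqrt n\,e^{-\varepsilon^2/(16\sigma^2)}\Big\}. \tag{A.14}$$

*Step L3: Choice of the parameters.* In case (a), choose $\gamma'$ with $m/(p-1)<\gamma'<\gamma$. Put

$$\delta=n^{-\gamma'},\qquad\sigma=1/\log n,\qquad L=1,$$

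and choose $\lambda$ so that $w_1^m=2C_0\delta^2\sigma^{-4}$. Then (A.10) holds for large $n$. Up to a power of $\log n$, the first term of (A.14) is $n^{1-\gamma'(p-1)/m}$, which tends to zero.

In case (b), choose $\gamma'$ with $\max(\gamma,0)<\gamma'<1/4$. Put

$$\delta=\frac{(\log n)^{\gamma'}}{\sqrt n},\qquad\sigma=\frac1{\log\log n},\qquad L=\Big\lfloor\frac{\log_2n}{2K}\Big\rfloor,\qquad\lambda=\frac{C_0\delta^2}{\sigma^4}.$$

For large $n$, we have $\lambda\le n^{-1/2}\le b_L^K$ and $\delta\le b_L$. These give the first two conditions in (A.10). The third holds because $m\le K-1$ implies $b_jw_j^m\ge\lambda$. The first term of (A.14) is $O\{(\log n)^{2\gamma'-1/2}(\log\log n)^2\}$, which tends to zero.

In both cases the second term of (A.14) also tends to zero, and $\delta/r_n\to\infty$.

*Step L4: Selection of one design.* Draw $A\sim\mu$ and, independently, $\tau$ uniform on $[0,\delta]$. Put $A_0=A-\tau E_1$. If $|A_0|\le R$, draw $(\eta,\zeta)$ as in Step L1. Otherwise, draw $\eta$ from the same marginal law and set $\zeta=0$. Then $\eta$ is independent of $A$. Generate the sample from the perturbed model, whose central subspace is $S_A$.

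The law of $(A_0,\tau)$ is within $\delta$ in total variation of the product of $\mu$ and the uniform law. On $|A_0|\le R$, Steps L2 and L3 allow us to replace the data law by $\mathbb P_0$, with error $o(1)$. After these replacements, $\tilde S_n$ is independent of $\tau$ given $A_0$.

Since $d(S_{A_\tau},S_{A_{\tau'}})\ge|\tau-\tau'|/C$, the values of $\tau$ with $d(\tilde S_n,S_{A_\tau})\le Mr_n$ lie in an interval of length $CMr_n$. Consequently,

$$P\{d(\tilde S_n,S_A)\le Mr_n\}\le\mu\{|A|>R\}+CMr_n/\delta+o(1).$$

Choose $R$, and then $n\ge M$, so that this probability is less than $2^{-M}$.

Finally, we use the transfer theorem [8, Theorem 6.10]. It states that a random element of a Polish space can be represented, jointly in law with any given random element, as a measurable function of that element and an independent uniform variable. We may thus write $\zeta=f(\eta,A,\upsilon)$, where $\eta$, $A$ and the uniform variable $\upsilon$ are independent. The probability just bounded is the expectation, over $(\eta,\upsilon)$, of $\Pi_{n,M}(\psi',\theta')$ for

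$$\psi'=\psi+\Theta(\eta),\qquad\theta'(A,u)=\theta(A,u)+\Theta\{f(\eta,A,\upsilon)(u)\}.$$

Some realization of $(\eta,\upsilon)$ therefore gives $\Pi_{n,M}(\psi',\theta')<2^{-M}$. □
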